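# How Much Agent-Generated Code Can One Repository Merge?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Capacity models of AI code review count an approved change as finished. In a shared repository, the change must also fit whatever merged while it waited. Agents can anticipate those merges by building on unapproved work, but a rejection can then spoil later changes. We study the best merge throughput when pairs of changes interact independently at random, approval takes a fixed time, machine steps are instantaneous, issues are plentiful, and capacities are long-run budgets.

**Methodology/results:** For interactions discovered only at merge, we give a formula for the optimum over all adaptive policies. It is asymptotically exact as capacity grows and the interaction probability vanishes, at any relative rates, and periodic trains attain it. With unit rewards, it replaces the interaction-free planning value $V$ by a value between $\log(1+\gamma V)/\gamma$ and $[\log(1+\gamma V)+\Gamma]/\gamma$. Here $\gamma$ measures contention, and $\Gamma=-\log(4q(1-q))$ when the best merge-ready share $q$ at the human gate exceeds one half. Merging at a steady rate can lose an unbounded factor. We also treat one task class with visible interactions and a post-review defect rate $(\log\gamma)^{-\theta}$, for noninteger $\theta>0$. As the system and then $\gamma$ grow, its scaled optimum is asymptotic to $2(\lfloor\theta\rfloor+2)(\log\gamma)/\gamma$.

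**Managerial implications:** In this model, AI review makes pending work reliable enough to build on. With hidden interactions and enough contention, an informative reviewer whose accepted changes are mostly merge-ready is worth using even when maintainers are abundant.

## 1. Introduction

A coding agent writes against one version of a repository, and by the time a maintainer approves its work the repository has changed. The resulting conflicts are common. Ogenrwot and Businge (2026) replay about 107,000 unmerged agent pull requests and find textual conflicts in 27.67% of them. Xu et al. (2026) find conflicts in 19.8% of the concurrent same-agent pairs they replay.

Lin and Zhang (2026) ask when an imperfect AI reviewer should precede the maintainer. Their answer is a linear program over generation, review, and approval capacity. Throughput grows in proportion to capacity, a steady plan is optimal in the fluid limit, and review is bypassed once maintainers are plentiful. Work in their model becomes obsolete at an exogenous rate, and only while it is queued. Yet a repository changes through its merges, which are exactly what the plan maximizes.

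Once merges cause obsolescence, the operator must also choose the code on which each change is written. Writing everything against the merged code exposes a change to every merge that precedes it. Stacking everything on pending work exposes it to every failure below it. A policy can mix these choices, hedge across competing stacks, and reorder merges after seeing the verdicts.

Three questions follow. First, how much can any such policy merge? Second, what is AI review worth, and can a steady plan realize that value? Third, how do the answers change if the operator can see which changes interact?

We give three contributions, all within the random-interaction, fixed-delay, budgeted model of Section 2. First, we find the capacity of a repository with hidden interactions. Theorem 1 bounds every policy at every system size, and the bound is asymptotically attained when capacity is large and interactions are rare. The linear program of Lin and Zhang, without arrival caps, is its zero-contention limit. At a fixed interaction probability, throughput grows at most logarithmically in capacity.

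Second, we determine the role of review under unit rewards. At high contention, a precision $q>1/2$ is worth as much as multiplying every capacity by $1/(4q(1-q))$. For one class, the bypass phase ends at an explicit contention level. Steady merging obeys a logarithmic ceiling however precise the reviewer is, so it can fall short of the optimum by an arbitrarily large factor (Theorem 2).

Third, we show that visibility changes how precision pays. For one class at high contention, precision multiplies the logarithm instead of adding to it. The multiplier rises in discrete steps, which Theorem 3 identifies away from the jump points.

### 1.1. Literature Review

The paper draws on three lines of work.

**Capacity in human–AI workflows.** We take the routes, error model, and resource accounting from Lin and Zhang (2026). Lykouris and Weng (2024) study deferral to congested humans, Bartolucci and Vivo (2026) study rework caused by AI assistance, and Dughmi et al. (2026) balance generation against costly verification. Our concern is a different coupling, in which completing one job can invalidate another.

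**Optimistic concurrency.** Working on a snapshot and validating at commit is the method of Kung and Robinson (1981). The closest analysis is that of Franaszek and Robinson (1985). With $N$ transactions and a random conflict graph of density $\rho$, they obtain an effective concurrency of about $\log(1+\rho N)/\rho$ for optimistic methods, and they also bound the gain from analyzing conflicts. Our interaction graph is theirs, and the lower bound in Proposition 1 is their logarithm. We add uncertain approval, the choice of a speculative base, and a converse over all policies.

**Speculation on unverified work.** Merge queues already test changes on predicted future versions of a repository (Ananthanarayanan et al. 2019), and stacks and trains are established engineering practice. Pankratov and Alistarh (2025) prove a logarithmic limit for speculative decoding, also with negligible drafting time and constant verification time. Only one path of their tree survives, which corresponds to every pair of changes interacting. Ben-Eliezer et al. (2023) study when checking eliminates inherited errors in a growing dependency structure.

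**Positioning.** In our model many mutually independent changes can survive together, and each is written on a chosen prediction of the others. To our knowledge, the optimal throughput of such a system has not been determined before.

Section 2 sets up the model and Section 3 states the capacity theorem. Section 4 treats the review decision, Section 5 gives the policy, and Section 6 treats visible interactions. Section 7 concludes. All proofs are in the Appendix.

## 2. Problem Formulation

### 2.1. Workflow

An operator draws on an unlimited backlog of issues and launches attempts on finitely many *routes* $j$. A route specifies a task class and whether its output is screened by AI review. An attempt rejected by the reviewer is dropped. Every other attempt becomes a *change*, which is *pending* until it is merged or discarded. The set $H$ of merged changes is the *trunk*. The system starts empty.

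When launching $x$, the operator chooses its *base* $B(x)$, consisting of the current trunk and any set of pending changes. Generation and AI review take no time, so finitely many launches can be made in sequence at one instant.

The operator may discard a pending change or submit it to a maintainer at any time. The verdict arrives $L$ time units after submission. A merge-ready change is approved, and a defective one is discarded. An approved change may be *tested* at any time after every member of its base has merged or been discarded. The test is instantaneous and either merges the change or discards it.

### 2.2. Quality and Interaction Model

Attempts are independent. An attempt on route $j$ becomes a change with probability $\pi_j$, and that change is merge-ready with probability $q_j$, the *precision* of the route. A merge earns $r_j$. For a class with defect probability $\alpha$, false-rejection probability $\beta^{(I)}$, and false-acceptance probability $\beta^{(II)}$, the direct and screened routes have

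$$
\pi_D=1,\quad q_D=1-\alpha,\qquad
\pi_S=(1-\alpha)(1-\beta^{(I)})+\alpha\beta^{(II)},\quad
q_S=\frac{(1-\alpha)(1-\beta^{(I)})}{\pi_S}.
$$

Each pair of changes *interacts* with probability $1-e^{-\sigma}$, independently of all other pairs and all qualities. A change $x$ passes its test exactly when it interacts with no member of the symmetric difference $H\triangle B(x)$. It therefore fails if it collides with a merge it did not anticipate, or relies on a change that never merged. We call $\sigma|H\triangle B(x)|$ the *exposure* of the test.

In Sections 3–5 interactions are *hidden*: the operator learns about them only through test outcomes. The test of $x$ examines pairs $\{x,z\}$ in which $z$ is already resolved, so no pair is examined twice. Given the past and the qualities, a test with exposure $h$ thus passes with probability $e^{-h}$.

### 2.3. Stochastic Model and Control Problem

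A launch uses $1/\mu_{g,j}$ units of generation and, if screened, $1/\mu_{r,j}$ units of review. A submission uses $1/\mu_{h,j}$ units of maintainer effort. The resource vector per approved change is

$$
a_j=\left(\frac{1}{\mu_{g,j}\pi_jq_j},\ \frac{\mathbf 1\{j\text{ screened}\}}{\mu_{r,j}\pi_jq_j},\ \frac{1}{\mu_{h,j}q_j}\right).
$$

The system of scale $n$ has capacity $nc$, where $c=(n_g,n_r,n_h)$.

**Assumption 1 (Primitives).** For every route, $\pi_j\in(0,1]$ and $q_j\in(0,1)$. Rewards, service rates, capacities, and $L$ are finite and positive.

Assumption 1 holds throughout, and these primitives stay fixed unless we say otherwise. Let $W(T)$ be the resource vector used by time $T$. A policy is *admissible* if it is nonanticipative and $\limsup_{T\to\infty}\mathbb E W(T)/T\le nc$. The optimal throughput is

$$
R(n,\sigma)=\sup_{\text{admissible policies}}\ \limsup_{T\to\infty}\frac{\mathbb E[\text{reward earned by }T]}{T}.
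$$

The horizon tends to infinity at fixed $n$. The *contention* of the system is

$$
\gamma:=n\sigma L .
$$

Without interactions, the planning value is

$$
V=\max_{f\ge0}\Big\{\sum_j r_jf_j:\ \sum_j a_jf_j\le c\Big\}
=\min_{p\ge0}\{p\cdot c:\ p\cdot a_j\ge r_j\ \text{for all }j\}. \tag{1}
$$

This is the program of Lin and Zhang (2026) with slack arrival caps. Their stochastic network has exponential services and fixed server pools. Ours has a fixed delay and budgets that can be spent in bursts, so our results are not statements about their network.

## 3. Merge Capacity

A base is a prediction of which pending changes will merge. A route-$j$ change that will face exposure $h$ merges with probability $q_je^{-h}$. Leaving it out of a later base is a mistake with that probability, and including it is a mistake with the complementary probability. Per approved change, the smaller error rate is

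$$
d_j(h):=\min\{e^{-h},\ 1/q_j-e^{-h}\}.
$$

Each mistake raises the exposure of later tests. Given resource prices $p\in\mathbb R^3_+$, define the *merge index* as the best surplus per mistake,

$$
I_p(h):=\max_j\frac{(r_je^{-h}-p\cdot a_j)^+}{d_j(h)}
=\max_j\,(r_j-e^h\,p\cdot a_j)^+\,\omega(q_je^{-h}), \tag{2}
$$

where $\omega(s):=\max\{1,s/(1-s)\}$. The second form shows that $I_p$ is nonincreasing. Put

$$
V_\gamma:=\min_{p\in\mathbb R^3_+}\left\{p\cdot c+\frac1\gamma\int_0^\infty I_p(h)\,dh\right\}. \tag{3}
$$

The minimum exists because the objective is lower semicontinuous and $c>0$. Prices feasible in (1) make $I_p$ vanish, so $V_\gamma\le V$.

**Theorem 1 (Merge capacity).** *Suppose interactions are hidden.*

1. *There is a constant $C_0$, depending only on the primitives of Assumption 1, such that for all $n\ge2$, $\sigma>0$, and $\eta\in(0,1]$,*
$$
R(n,\sigma)\le(1+\eta)\,nV_\gamma+\frac{C_0\log n}{\eta}.
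$$
2. *If $n\to\infty$ and $\sigma\to0$, at any relative rates, then $R(n,\sigma)/(nV_\gamma)\to1$.*
3. *As $\gamma\to0$, $V_\gamma\to V$.*

Contention thus turns the dual constraints of (1) into an integral penalty, and the control problem reduces to a convex program in three prices. The upper bound covers competing stacks, delayed submissions, and merge orders chosen after the verdicts. Its proof uses the fact that all changes launched within one approval delay fix their bases before any of their verdicts is known. Even the luckiest of those bases must then make many mistakes.

The condition $\sigma\to0$ in Part 2 cannot be dropped. With unit rewards and a route of precision $q$, launch order $n/k$ separate stacks of height $k=\lfloor(1-\delta)\log n/\log(1/q)\rfloor$. With probability tending to one, some stack has no defect and can be merged whole. For fixed $\sigma>\log(1/q)$ and small $\delta$, this exceeds $nV_\gamma$, which is asymptotic to $(\log n)/(\sigma L)$ by Proposition 1 below.

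## 4. Optimal AI-Review Allocation

In this section every reward equals one.

### 4.1. Any Number of Classes: What Precision Is Worth

Let $q=\max_jq_j$. Set $\Gamma=-\log(4q(1-q))$ if $q>1/2$, and $\Gamma=0$ otherwise.

**Proposition 1 (Logarithmic law).** *With unit rewards, for every $\gamma>0$,*

$$
\log(1+\gamma V)\ \le\ \gamma V_\gamma\ \le\ \log(1+\gamma V)+\Gamma . \tag{4}
$$

*As $\gamma\to\infty$, $\gamma V_\gamma=\log(\gamma V)+\Gamma+o(1)$.*

Together with Theorem 1, this gives $R(n,\sigma)=O(\log n)$ for fixed $\sigma$. It also separates two effects of review. The saving of maintainer effort enters through $V$. The gain in predictability enters through $\Gamma$, and at high contention it acts like a multiplier $1/(4q(1-q))$ on all capacities. The multiplier is about 1.6 at $q=0.8$ and about 25 at $q=0.99$. By the upper bound in (4), retaining a fixed share of $V$ as contention grows requires $1-q$ to fall exponentially in $\gamma V$.

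### 4.2. Single Class: Which Changes to Review

Consider one class with an informative reviewer, meaning $q_S>q_D$. Let $I_p^S$ and $I_p^D$ be the two terms of the maximum in (2), and let $V^D_\gamma$ be (3) with only the direct route.

**Proposition 2 (Review order and the end of bypass).** *Consider one class with unit reward and $q_S>q_D$.*

1. *For every $p\ge0$, the set $\{h\ge0:I^S_p(h)>I^D_p(h)\}$ is empty or an interval containing zero.*
2. *Suppose $n_h>\mu_gn_g/\mu_h$, so that $V=\mu_gq_Dn_g$. Let $\bar v>1$ solve $\int_1^{\bar v}\omega(q_D/v)\,dv=\gamma V$. Then $V_\gamma>V^D_\gamma$ if and only if*
$$
\Big(\bar v-\frac1{1-\beta^{(I)}}\Big)\,\omega(q_S)>(\bar v-1)\,\omega(q_D). \tag{5}
$$
*When $q_D\le1/2<q_S$, this condition is*
$$
\gamma V>\frac{\beta^{(I)}}{1-\beta^{(I)}}\cdot\frac{q_S}{2q_S-1}. \tag{6}
$$

Part 1 assigns review to the changes with the lowest exposure, on which the others are built. Part 2 concerns staffing levels at which Lin and Zhang bypass review. If $q_S>1/2$, condition (5) holds at all sufficiently large contention levels, however many maintainers are available.

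The quantity $\gamma V$ is approximately the number of collisions a change would meet during one approval delay if merges ran at the planned rate $nV$. For the low-quality profile calibrated by Lin and Zhang, $(\alpha,\beta^{(I)},\beta^{(II)})=(0.725,0.259,0.075)$, the threshold in (6) is about 0.48 collisions.

## 5. Layered Trains

### 5.1. Policy

**Offline plan.** Choose a step $\delta>0$ and a number of layers $K$. Put $h_k=k\delta$ for $0\le k<K$, and solve

$$
\max_{f\ge0}\ \sum_{j,k}r_je^{-h_k}f_{jk}
\quad\text{s.t.}\quad
\sum_{j,k}a_jf_{jk}\le c,\qquad
\gamma\sum_jd_j(h_k)f_{jk}\le\delta\quad(0\le k<K). \tag{7}
$$

Call the pair $(j,k)$ *stacked* if $q_je^{-h_k}>1/2$, that is, if its changes are planned to merge more often than not.

**Build.** At each multiple of $L$, launch the layers in order. Layer $k$ makes $\lfloor nLf_{jk}/(\pi_jq_j)\rfloor$ attempts on route $j$. Their common base $B_k$ is the trunk together with the changes of all stacked pairs in earlier layers. Submit every resulting change.

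**Merge.** When the verdicts arrive, test the approved changes layer by layer. Then build the next train.

### 5.2. Performance Guarantee

**Proposition 3 (Trains attain capacity).** *Fix $\gamma\in(0,\infty)$ and $\zeta>0$. There are $\delta$ and $K$, independent of $n$, for which the layered train is admissible and earns at least $n(V_\gamma-\zeta)-o(n)$ per unit time whenever $n\to\infty$ and $n\sigma L\to\gamma$.*

Because $K$ does not grow with $n$, the policy needs only a bounded number of successive agent rounds. If a round took time $\tau$, the cycle would lengthen from $L$ to $L+K\tau$.

The periodic timing is essential. Fix $\gamma$, and let $M^n(t)$ count the merges by time $t$ in system $n$. A sequence of nonanticipative policies *steadily sustains* rate $X$ if

$$
\limsup_{T\to\infty}\limsup_{n\to\infty}\frac{\mathbb EW^n(T)}{nT}\le c
$$

and, for some $t_0$,

$$
\frac{M^n(t)-M^n(s)}{n}\ge X(t-s)-o_P(1)\qquad\text{for all }t>s\ge t_0 .
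$$

This covers any such sequence with a deterministic fluid merge rate that converges to a limit above $X$.

**Theorem 2 (The cost of steady merging).** *Suppose interactions are hidden and rewards equal one.*

1. *If rate $X$ is steadily sustained, then $\gamma X\le1$ or $\gamma Xe^{\gamma X}\le\gamma V$.*
2. *For one class, fix $\gamma$ and let $\beta^{(II)}\downarrow0$. Then*
$$
\liminf V_\gamma\ge\min\{(1-\alpha)(1-\beta^{(I)})\mu_gn_g,\ (1-\alpha)(1-\beta^{(I)})\mu_rn_r,\ \mu_hn_h\}.
$$

*Consequently, the ratio of $V_\gamma$ to the best steadily sustained rate is unbounded over $\gamma$ and $\beta^{(II)}$.*

When $\gamma X>1$, a failed change in a continuously growing stack spoils more than one later change on average. Any positive defect rate then starts a cascade. A train stops the cascade by resolving all pending work before it builds again.

## 6. Visible Interactions

Some interactions, such as overlapping edits, can be detected as soon as both changes exist. Suppose now that whenever a change is created, the operator sees all its interactions with earlier changes. It can then generate many candidates and keep those that fit together.

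Consider one class with unit reward and $q_S\ge q_D$. Let $\underline V^{\mathrm{vis}}_\gamma$ and $\overline V^{\mathrm{vis}}_\gamma$ be the lower and upper limits of optimal throughput divided by $n$, as $n\to\infty$ with $\gamma$ fixed. We allow $\beta^{(II)}$ to depend on $\gamma$ and write $\varepsilon_\gamma=1-q_S$.

**Theorem 3 (Staircase law).** *In this setting, suppose $\log(1/\varepsilon_\gamma)/\log\log\gamma\to\theta\in[0,\infty)$. Then*

$$
2(\lceil\theta\rceil+1)\le\liminf_{\gamma\to\infty}\frac{\gamma\,\underline V^{\mathrm{vis}}_\gamma}{\log\gamma}
\le\limsup_{\gamma\to\infty}\frac{\gamma\,\overline V^{\mathrm{vis}}_\gamma}{\log\gamma}\le2(\lfloor\theta\rfloor+2).
$$

*For noninteger $\theta$, both limits equal $2(\lfloor\theta\rfloor+2)$.*

A largest set of mutually compatible candidates has about $2(\log\gamma)/\sigma$ members. When such sets are stacked, each change depends on order $\log\gamma$ changes in every lower set. Each further set therefore requires a defect rate smaller by a factor of order $\log\gamma$. The upper bound shows that no other arrangement does better at noninteger $\theta$.

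For a fixed reviewer, $\theta=0$, and visibility asymptotically raises throughput by a factor between two and four. Growth remains logarithmic. For $\theta>0$, the reviewers of Theorem 3 would add only $O(\log\log\gamma)$ to $\gamma V_\gamma$ under hidden interactions, by (4). Visibility and precision are thus complements. The attaining policy computes maximum independent sets, and we do not claim that it runs in polynomial time.

## 7. Conclusion

When merges make concurrent work obsolete, throughput depends on how well agents can predict the trunk one approval delay ahead. For rare hidden interactions, formula (3) prices that prediction together with the three resources. It shows why review can remain valuable when maintainers are abundant, and why a steady plan can miss most of the attainable throughput. Random approval delays, substantial machine times, clustered interactions, and the integer values of $\theta$ in Theorem 3 remain open.

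## References

Ananthanarayanan S, et al. (2019) Keeping master green at scale. *Proc. EuroSys 2019*.

Bartolucci S, Vivo P (2026) Queue & AI: When faster tasks slow down the workflow. arXiv:2605.27202.

Ben-Eliezer O, Mikulincer D, Mossel E, Sudan M (2023) Is this correct? Let's check! *Proc. ITCS 2023*.

Dughmi S, Haghifam M, Kalayci YH (2026) Adaptive generate-rank-verify: Inference-time search with costly verification. arXiv:2605.17609.

Franaszek P, Robinson JT (1985) Limitations of concurrency in transaction processing. *ACM Trans. Database Systems* 10(1):1–28.

Frieze AM (1990) On the independence number of random graphs. *Discrete Math.* 81(2):171–175.

Kung HT, Robinson JT (1981) On optimistic methods for concurrency control. *ACM Trans. Database Systems* 6(2):213–226.

Lin R, Zhang J (2026) When should AI review precede human approval of agent-generated code? arXiv:2603.13870.

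Lykouris T, Weng W (2024) Learning to defer in congested systems: The AI-human interplay. arXiv:2402.12237.

Ogenrwot D, Businge J (2026) AgenticFlict: A large-scale dataset of merge conflicts in AI coding agent pull requests on GitHub. arXiv:2604.03551.

Pankratov S, Alistarh D (2025) Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.

Xu G, Subramanian A, Karthik N (2026) AI agent pull requests on GitHub: Frequency, structure, and merge conflict rates. arXiv:2607.04697.

## Appendix. Proofs

### A.1. Resource Accounting and Cohorts

Only merge-ready changes are tested. A route-$j$ launch yields one with probability $\pi_jq_j$. A submitted change is merge-ready with probability $q_j$, because nothing more is learned about its quality before its verdict. Hence, coordinatewise,

$$
\sum_ja_j\,\mathbb E[\text{number of route-}j\text{ tests by }T]\le\mathbb EW(T). \tag{8}
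$$

A *cohort* is the set of changes launched in one interval $[kL,(k+1)L)$. Fix a cohort, and let $\mathcal G$ be the operator's history before time $(k+1)L$. It determines the size $N$ of the cohort and the routes and bases of its members. No member has received a verdict yet. Given $\mathcal G$, the merge-readiness indicators $\xi_z$ of the members are therefore independent, with means $q_z$. We index route parameters by changes in this way.

Let $z_1,z_2,\dots$ be the tested members, in order of testing. Let $h_t$ be the exposure of the $t$th test, $w_t=e^{-h_t}$ its pass probability, and $Y_t$ its pass indicator. Put $d_t=d_{z_t}(h_t)$ and $q_{\min}=\min_jq_j$.

**Lemma 1 (Mistakes accumulate).** *Suppose interactions are hidden. For every nonanticipative policy and $\eta>0$, there is a random variable $\Xi\ge0$ such that*

$$
\frac{h_t}{\sigma}\ge\frac1{1+\eta}\sum_{s<t}d_s-\Xi\quad\text{for all }t,
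\qquad
\mathbb E[\Xi\mid\mathcal G]\le\frac{1+\log(1+N)}{\eta\,q_{\min}} .
$$

*Proof.* Assume $N\ge1$, and condition on $\mathcal G$. Fix a member $x$, and let $A$ be the set of cohort members in $B(x)$. Put $b_z=1/q_z-1$. Let $g_s=1-w_s$ if $z_s\in A$, and $g_s=w_s$ otherwise. Define

$$
F_t(x)=\sum_{z\in A}(1-\xi_z)+\sum_{s\le t}\mathbf 1\big\{Y_s\ne\mathbf 1\{z_s\in A\}\big\},
\qquad
G_t(x)=\sum_{z\in A}b_z\xi_z+\sum_{s\le t}g_s,
$$

and hold both constant after the last test. Set $\lambda=\eta q_{\min}$ and $\lambda'=\lambda/(1+\eta)$. We claim that $\exp(\lambda'G_t-\lambda F_t)$ is a supermartingale with mean at most one, in the filtration that reveals all the $\xi_z$ at step zero.

For step zero, the inequalities $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ and $\log(1+y)\ge y/(1+y)$ give

$$
\log\big(1+b_z(1-e^{-\lambda})\big)\ge\frac{b_z\lambda}{1+\lambda/q_z}\ge b_z\lambda'.
$$

Thus $(1-q_z)e^{-\lambda}+q_ze^{\lambda'b_z}\le1$, and independence bounds the initial mean by one. Just before test $s$, the new indicator in $F$ has conditional mean $g_s$. The claim follows from

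$$
1-g_s(1-e^{-\lambda})\le e^{-g_s\lambda/(1+\lambda)}\le e^{-\lambda'g_s}.
$$

Let $\Xi=\lambda^{-1}\max_x\sup_t(\lambda'G_t(x)-\lambda F_t(x))^+$. The maximal inequality for nonnegative supermartingales and a union bound give $\mathbb P(\lambda\Xi>\log N+y\mid\mathcal G)\le e^{-y}$ for $y\ge0$. Integrating proves the bound on the mean.

Now take $x=z_t$. The sum $F_{t-1}(x)$ counts defective members of $A$, members of $A$ that failed their tests, and merged cohort members outside $A$. These are distinct elements of $H\triangle B(x)$, so $h_t/\sigma\ge F_{t-1}(x)$. An earlier tested change $z_s$ contributes $b_{z_s}+1-w_s=1/q_{z_s}-w_s$ to $G_{t-1}(x)$ if it lies in $A$, and $w_s$ otherwise. Hence $G_{t-1}(x)\ge\sum_{s<t}d_s$. Since $F_{t-1}\ge G_{t-1}/(1+\eta)-\Xi$, the lemma follows. ∎

### A.2. Proof of Theorem 1

We use Propositions 1 and 3, whose proofs do not rely on the theorem.

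*Step 1 (one cohort).* Let $p$ attain (3), and put $U_t=\frac{\sigma}{1+\eta}\sum_{s\le t}d_s$. By (2),

$$
r_{z_t}w_t-p\cdot a_{z_t}\le I_p(h_t)\,d_t=\frac{1+\eta}{\sigma}\,I_p(h_t)\,(U_t-U_{t-1}).
$$

Because $d_t\le1$, Lemma 1 gives $h_t\ge(y-\sigma-\sigma\Xi)^+$ for every $y\in[U_{t-1},U_t]$. Since $I_p$ is nonnegative and nonincreasing, the sum over any initial segment of the tests satisfies

$$
\sum_t(r_{z_t}w_t-p\cdot a_{z_t})\le(1+\eta)\left[\frac1\sigma\int_0^\infty I_p(h)\,dh+I_p(0)(1+\Xi)\right]. \tag{9}
$$

*Step 2 (Part 1).* The expected reward by time $T$ is the expected sum of $r_{z_t}w_t$ over all tests made by then. Sum (9) over the $\lfloor T/L\rfloor+1$ cohorts involved, and apply (8). The generation budget bounds the long-run mean cohort size by $nLn_g\max_j\mu_{g,j}$. By Jensen's inequality, the long-run average of $\mathbb E\Xi$ is then $O(\eta^{-1}\log n)$. Also $I_p(0)\le\max_jr_j\omega(q_j)$, whatever $p$ is. Dividing by $T$ and using $1/(\sigma L)=n/\gamma$ gives

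$$
R(n,\sigma)\le n\,p\cdot c+(1+\eta)\frac n\gamma\int_0^\infty I_p(h)\,dh+\frac{C_0\log n}{\eta}.
$$

This proves Part 1.

*Step 3 (upper bound in Part 2).* The value (3) is monotone and positively homogeneous in the reward vector. Let $V^1$ be (1) with unit rewards. Proposition 1 gives

$$
r_{\min}\log(1+\gamma V^1)\le\gamma V_\gamma\le r_{\max}\big[\log(1+\gamma V^1)+\Gamma\big]. \tag{10}
$$

For $b>0$, the function $\log(1+b\sigma)/\sigma$ decreases in $\sigma$. So for each fixed $\sigma_0>0$, eventually

$$
nV_\gamma\ge\frac{r_{\min}\log(1+n\sigma_0LV^1)}{\sigma_0L}.
$$

As $\sigma_0$ is arbitrary, $nV_\gamma/\log n\to\infty$. Part 1 now yields $\limsup R/(nV_\gamma)\le1$.

*Step 4 (lower bound in Part 2, and Part 3).* By passing to subsequences, assume that $\gamma$ converges in $[0,\infty]$.

If the limit is finite and positive, apply Proposition 3. The value $V_\gamma$ is continuous there, because it is nonincreasing while $\gamma V_\gamma$ is nondecreasing.

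If $\gamma\to0$, run one-layer trains using an optimum of (1). Every exposure is $O(\sigma n)=o(1)$, so $R\ge(1-o(1))nV\ge(1-o(1))nV_\gamma$. With Step 3, this also proves Part 3.

If $\gamma\to\infty$, run one-layer trains on a route of largest reward. For some $b>0$, each train has at least $bn$ approved changes with probability tending to one. Fix $\delta\in(0,1)$, and put $k=\lfloor(1-\delta)(\log\gamma)/\sigma\rfloor$. The mean number of tests needed for $k$ merges is

$$
\sum_{i<k}e^{\sigma i}\le e^{\sigma k}/\sigma\le nL\gamma^{-\delta}=o(n).
$$

By Markov's inequality, a train merges at least $k$ changes with probability tending to one. Compare $r_{\max}k/L$ with the upper bound in (10), and let $\delta\downarrow0$. ∎

### A.3. Proof of Proposition 1

Write $v=e^h$ and $s(p)=\min_jp\cdot a_j$. By (1), $p\cdot c\ge s(p)V$. Multiples of an optimal dual vector attain equality, at every value of $s\ge0$. From (2),

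$$
(1-sv)^+\le I_p(\log v)\le(1-sv)^++\omega(q/v)-1 .
$$

The integral $\int_1^\infty(1-sv)^+\,dv/v$ equals $s-1-\log s$ for $s\le1$, and zero for $s\ge1$. Its sum with $\gamma Vs$ is smallest at $s=1/(1+\gamma V)$, where it equals $\log(1+\gamma V)$.

If $q\le1/2$, then $\omega(q/v)=1$ for all $v\ge1$. Otherwise,

$$
\int_1^\infty\big(\omega(q/v)-1\big)\frac{dv}v
=\int_1^{2q}\Big(\frac q{v-q}-1\Big)\frac{dv}v
=\Big[\log\frac{v-q}{v^2}\Big]_1^{2q}=\Gamma .
$$

This proves (4).

As $\gamma\to\infty$, minimizers in (3) satisfy $p\cdot c\le V_\gamma\to0$, so $p\to0$. If $q>1/2$, the nonnegative difference $I_p(\log v)-(1-sv)^+$ then converges uniformly on $[1,2q]$ to $\omega(q/v)-1$. Hence $\gamma V_\gamma\ge\log(1+\gamma V)+\Gamma-o(1)$. ∎

### A.4. Proof of Proposition 2

*Part 1.* Put $s_j=p\cdot a_j$ and $v=e^h$. If $s_S<s_D$, then $I^S_p>I^D_p$ exactly where $I_p^S>0$, which is an initial interval. If $s_S\ge s_D$, then on that interval

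$$
\frac{I^S_p}{I^D_p}=\frac{1-s_Sv}{1-s_Dv}\cdot\frac{\omega(q_S/v)}{\omega(q_D/v)} .
$$

The first factor is nonincreasing. The second equals $q_S(v-q_D)/(q_D(v-q_S))$ for $v\le2q_D$, equals $q_S/(v-q_S)$ for $2q_D\le v\le2q_S$, and equals one afterward. It is continuous and nonincreasing too. So the ratio exceeds one on an initial interval.

*Part 2.* With $s=p\cdot a_D$, the direct-only objective is

$$
sV+p_rn_r+p_h\Big(n_h-\frac{\mu_gn_g}{\mu_h}\Big)+\frac1\gamma\int_1^\infty(1-sv)^+\,\omega(q_D/v)\,\frac{dv}v .
$$

Its unique minimizer $p^*$ has $p_r^*=p_h^*=0$ and, by differentiation, $s=1/\bar v$. At these prices, $p^*\cdot a_S=1/(\bar v(1-\beta^{(I)}))$.

The full objective dominates the direct-only objective and attains its minimum. The two minima are therefore equal exactly when the objectives agree at $p^*$. By continuity, this means $I^S_{p^*}\le I^D_{p^*}$ everywhere. By Part 1, that inequality fails somewhere exactly when it fails at $h=0$, which is (5). If $q_D\le1/2<q_S$, then $\omega(q_D)=1$ and $\bar v=1+\gamma V$, and (5) rearranges to (6). ∎

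### A.5. Proof of Proposition 3

*Step 1 (planned value).* Let $\bar h=K\delta$. By linear programming duality, (7) has value

$$
\min_{p\ge0}\Big\{p\cdot c+\frac\delta\gamma\sum_{k<K}I_p(h_k)\Big\}
\ \ge\
\min_{p\ge0}\Big\{p\cdot c+\frac1\gamma\int_0^{\bar h}I_p(h)\,dh\Big\}=:V_\gamma(\bar h).
$$

The inequality holds because $I_p$ is nonincreasing. The minimizers on the right lie in the compact set $\{p\ge0:p\cdot c\le V\}$. Let $p^*$ be a limit point as $\bar h\to\infty$. For every fixed $h'$, continuity gives

$$
\lim_{\bar h\to\infty}V_\gamma(\bar h)\ge p^*\cdot c+\frac1\gamma\int_0^{h'}I_{p^*}(h)\,dh .
$$

Letting $h'\to\infty$ shows that the limit is at least $V_\gamma$. Fix $\bar h$ with $V_\gamma(\bar h)\ge V_\gamma-\zeta/2$.

*Step 2 (realized exposure).* A train uses at most $nLc$ in expectation, so the policy is admissible. Let $C=1/\min_{j,\,h\le\bar h}d_j(h)$, and take $\delta\le1/C$. Then (7) gives $\gamma\sum_jf_{jk}\le C\delta$.

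The pair $(j,k)$ produces $nLf_{jk}/q_j+o_P(n)$ changes, of which $nLf_{jk}+o_P(n)$ are approved. Let $u_k=\sigma|H\triangle B_k|$ just before layer $k$ is tested, so that $u_0=0$. Every exposure in layer $k$ lies in $[u_k,\ u_k+C\delta+o_P(1)]$.

The number of merges differs from the sum of pass probabilities by a martingale of variance $O(n)$. The pair $(j,k)$ therefore merges $nLf_{jk}(e^{-h_k}+e_{jk})+o_P(n)$ changes, where $|e_{jk}|\le|u_k-h_k|+C\delta$.

A change in layer $k$ enters the next symmetric difference exactly when it is stacked and does not merge, or is not stacked and merges. By the stacking rule, the planned number of such changes per approval is $d_j(h_k)$. Hence

$$
u_{k+1}-u_k\le\delta+C\delta\big(|u_k-h_k|+C\delta\big)+o_P(1).
$$

Since $C\delta\le1$, this implies

$$
(u_{k+1}-h_{k+1})^+\le(1+C\delta)(u_k-h_k)^++C^2\delta^2+o_P(1).
$$

Iterating gives $(u_k-h_k)^+\le C\delta(e^{C\bar h}-1)+o_P(1)$ for all $k<K$.

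*Step 3 (reward).* Every exposure in layer $k$ is thus at most $h_k+C\delta e^{C\bar h}+o_P(1)$. A train earns at least

$$
nL\exp(-C\delta e^{C\bar h})\,V_\gamma(\bar h)-o_P(n).
$$

Rewards are nonnegative, so the same bound holds in expectation with error $o(n)$. Successive trains are identically distributed. Taking $\delta=\bar h/K$ small enough completes the proof. ∎

### A.6. Proof of Theorem 2

*Part 1.* Put $u=\gamma X$, and suppose $u>1$. Choose an integer $\ell$ with $u':=u(\ell-1)/\ell>1$. Divide $(t_0,\infty)$ into cells of length $L/\ell$, open on the left. For a test, write $h$ for its exposure, $w=e^{-h}$, and $Y$ for its pass indicator. Define

$$
Q_i=\sigma\sum_{\text{tests in cell }i}\min\{w,1-w\}.
$$

*Step 1 (a recursion).* On a fixed horizon there are $O_P(n)$ launches and tests. For each change $x$, form the martingale that sums $\pm(Y-w)$ over the tests after its launch, with sign determined by membership in $B(x)$. Truncate at a large multiple of $n$ launches. Azuma's maximal inequality and a union bound then show that all these martingales are uniformly $o_P(n)$. So is the plain sum of $Y-w$. Consequently, in every cell,

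$$
\sigma\sum w\ge u/\ell-o_P(1). \tag{11}
$$

A change $x$ tested in cell $i>\ell$ was launched before the preceding $\ell-1$ cells. Each test in those cells puts the tested change into $H\triangle B(x)$ with conditional probability $w$ or $1-w$. Uniformly over the tests in cell $i$, therefore,

$$
h\ge Q_{i-1}+\dots+Q_{i-\ell+1}-o_P(1). \tag{12}
$$

Because $\min\{w,1-w\}\ge w\min\{1,h\}$, (11) and (12) give

$$
Q_i\ge\frac u\ell\min\{1,\ Q_{i-1}+\dots+Q_{i-\ell+1}\}-o_P(1). \tag{13}
$$

*Step 2 (a positive start).* Let $d_0=\min_{j,\,h\le1}d_j(h)>0$, and let $\delta\in(0,1]$. By Lemma 1 with $\eta=1$, a cohort has at most $1+2(\delta+o_P(1))/(\sigma d_0)$ tests of exposure at most $\delta$.

Only finitely many cohorts are tested in the first $\ell$ cells. For small $\delta$, such tests therefore contribute at most $u/(2\ell)+o_P(1)$ to the left side of (11). The remaining tests give $Q_i\ge\delta u/(2\ell)-o_P(1)$ for $i\le\ell$.

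*Step 3 (growth).* Suppose $Q_i\ge b-o_P(1)$ in $\ell$ consecutive cells, where $0<b\le u/\ell$. By (13) and induction, every later cell has $Q_i\ge\min\{u/\ell,u'b\}-o_P(1)$. After finitely many repetitions, the lower bound reaches $u/\ell$.

By (12), there is then a fixed time $t_1$ such that $h\ge u'-o_P(1)$ for all tests in $(t_1,T]$, for each fixed $T$. Hence

$$
X(T-t_1)\le e^{-u'}\liminf_{n\to\infty}\frac{\mathbb E[\text{number of tests by }T]}n .
$$

Let $p^0$ be optimal in (1). By (8), the expected number of tests is at most $p^0\cdot\mathbb EW^n(T)$. Dividing by $T$ and letting $T\to\infty$ gives $X\le e^{-u'}V$. Letting $\ell\to\infty$ gives $ue^u\le\gamma V$.

*Part 2.* Let $p$ attain (3). Then $\int_0^\infty I_p\le\gamma V\le\gamma\mu_gn_g$. If $p\cdot a_S\le1-\delta$ for some $\delta\in(0,1)$, then $1-v\,p\cdot a_S\ge\delta^2$ for $v\in[1,1+\delta]$, and so

$$
\int_0^\infty I_p(h)\,dh\ge\delta^2\int_1^{1+\delta}\frac{q_S}{v-q_S}\,\frac{dv}v .
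$$

The right side diverges as $q_S\uparrow1$. Hence $p\cdot a_S>1-\delta$ for small $\beta^{(II)}$, and

$$
V_\gamma\ge p\cdot c\ge(1-\delta)\max\{f:fa_S\le c\}.
$$

The last maximum tends to the stated limit, which is positive and independent of $\gamma$.

Finally, Part 1 bounds every steady rate by $\max\{1,\log(1+\gamma\mu_gn_g)\}/\gamma$. Taking $\gamma$ large and then $\beta^{(II)}$ small makes the ratio arbitrarily large. ∎

### A.7. Proof of Theorem 3

Write $\varepsilon=\varepsilon_\gamma$, and fix a small $\delta>0$. Throughout, $\gamma$ is large, and $n\to\infty$ before $\gamma\to\infty$.

**Upper bound.** Put

$$
y=\gamma\log\gamma,\qquad N=\lceil y/\sigma\rceil,\qquad
A=\frac{\log y}{\varepsilon},\qquad D=\frac{\log y}{\log\log y}.
$$

Split each cohort, in launch order, into blocks of $N$ changes, the last possibly shorter. By the generation budget, the long-run mean number of blocks per time $L$ is at most $1+\mu_gn_g\gamma/y=1+o(1)$.

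Condition on the history at the start of a block. Its internal interactions can be read from a fresh random graph $\mathbb G=G(N,1-e^{-\sigma})$, with its $i$th change as vertex $i$.

Within the block, call $z$ a *parent* of $x$ if they interact and $z\in B(x)$. Parents are launched earlier, so this relation has no directed cycles. The test rule has two consequences. If $x$ merges, all its parents have merged. If two interacting changes both merge, the one that merges first is a parent of the other. Let $m(x)$ be the number of ancestors of $x$, counting $x$ itself.

*Step 1 (many ancestors).* The history $\mathcal G$ of the cohort determines the parent relation. Given $\mathcal G$, the changes are independently defective, each with probability at least $\varepsilon$. A change can merge only if all its ancestors are merge-ready. The expected number of merged changes with $m(x)>A$ is therefore at most $Ne^{-\varepsilon A}=N/y$.

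*Step 2 (cycles).* Suppose $m(x)\le A$ and the ancestors of $x$ span a cycle of $\mathbb G$. Then $x$ belongs to a subgraph with $k\le A$ vertices and $k$ edges. The expected number of such subgraphs is $O(\sum_{k\le A}(N\sigma)^k)$, which stays bounded as $n\to\infty$.

*Step 3 (levels).* For every other merged change $x$, the ancestors span a tree. Distinct parents then have disjoint ancestor sets, so

$$
m(x)=1+\sum_{z\text{ parent of }x}m(z).
$$

Assign $x$ to level $l$ if $D^l\le m(x)<D^{l+1}$. It has fewer than $D$ parents in its own level. Every interaction between merged changes is a parent relation, so any $s$ members of one level span at most $Ds$ edges of $\mathbb G$. Because $\log A/\log D\to1+\theta$, there are at most $\lfloor\theta\rfloor+2$ levels for large $\gamma$.

*Step 4 (size of a level).* We use the standard first-moment bound for sparse vertex sets. Let $s=\lceil(2+\delta)(\log y)/\sigma\rceil$. There are at most $(eN/s)^s\le y^s$ sets of size $s$. The number of edges in each is binomial, with mean $\nu=(1+\delta/2+o(1))\,s\log y$. By Chernoff's bound, the probability that it is at most $Ds$ is at most

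$$
e^{-\nu}\Big(\frac{e\nu}{Ds}\Big)^{Ds}\le y^{-(1+\delta/4)s}.
$$

The last inequality uses $D\log(e\nu/(Ds))=o(\log y)$. With probability at least $1-y^{-\delta s/4}$, which tends to one with $n$, every level thus has fewer than $s$ members.

A block never merges more than $N=O(n)$ changes. Its expected number of merges is therefore at most

$$
\frac{1+(\lfloor\theta\rfloor+2)(2+\delta)\log y}{\sigma}+o(n).
$$

Multiply by the rate of blocks, divide by $n$, and use $\log y\sim\log\gamma$. Letting $\delta\downarrow0$ proves the upper bound.

**Lower bound.** We use the following consequence of Frieze (1990). For every $\delta>0$ there is $d_\delta$ such that, if $N\to\infty$ and $N\rho\to d\in(d_\delta,\infty)$, then with probability tending to one $G(N,\rho)$ has an independent set of size at least $(2-\delta)(\log d)/\rho$.

*Step 5 (the train).* Now put

$$
J=\lceil\theta\rceil,\qquad N=\lfloor bnL\rfloor,\qquad s=\lfloor(2-4\delta)(\log\gamma)/\sigma\rfloor .
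$$

At each multiple of $L$, run $J+1$ rounds. Each round launches screened attempts until it has $N$ changes. Since $\pi_S\ge(1-\alpha)(1-\beta^{(I)})$, the budgets hold for some $b>0$ independent of $\gamma$.

Round $k$ uses the base $H\cup S_1\cup\dots\cup S_{k-1}$. For $k\le J$, choose $S_k$ to be $s$ changes of round $k$ with no mutual interactions, looking only at interactions within that round. Discard the rest of the round. The mean degree within a round tends to $b\gamma$, so $S_k$ exists with probability tending to one. If it does not, take it to be empty.

Submit $S_1,\dots,S_J$ and all of round $J+1$. After the verdicts, test the approved members of $S_1,\dots,S_J$ in order.

*Step 6 (losses in the stack).* Let $Z_k$ be the set of members of $S_1\cup\dots\cup S_k$ that do not merge. A member of $S_k$ is lost only if it is defective or interacts with $Z_{k-1}$. Interactions between round $k$ and earlier rounds are independent of $S_k$ and $Z_{k-1}$. Hence

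$$
\mathbb E|Z_k|\le(1+\sigma s)\,\mathbb E|Z_{k-1}|+\varepsilon s .
$$

If $J=0$, then $Z_J$ is empty. Otherwise $J-1<\theta$, and

$$
\frac{\mathbb E|Z_J|}{s}\le J\varepsilon(1+2\log\gamma)^{J-1}\longrightarrow0\qquad(\gamma\to\infty).
$$

So $|Z_J|\le\delta s/2$ with probability tending to one. On this event, $\sigma|Z_J|\le\delta\log\gamma$.

*Step 7 (the last round).* Condition on such a set $Z_J$. Each change of round $J+1$ is approved and has no interaction with $Z_J$ with probability at least $q_D\gamma^{-\delta}$, independently of the others. With probability tending to one, at least $\lfloor q_D\gamma^{-\delta}N/2\rfloor$ changes qualify. Keep that many.

Their mutual interactions are independent of this selection, and their mean degree tends to $q_Db\gamma^{1-\delta}/2$. Since $(2-\delta)(1-\delta)>2-4\delta$, Frieze's theorem supplies $s$ of them with no mutual interactions. All of these merge, and the rest of the round is discarded.

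A train therefore merges at least $(J+1-\delta)s$ changes with probability tending to one. Divide by $nL$, use $n\sigma L=\gamma$, and let $\delta\downarrow0$. This gives the lower bound $2(\lceil\theta\rceil+1)$. ∎
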